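# The Query Limit in Access Control over Uncertain Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the context of an access control rule is uncertain, Rastogi, Suciu and Welbourne answer queries with noise. If each context is false with probability $\rho$, their algorithm divides a privacy budget $\varepsilon=\ln(1/\rho)$ among $k$ queries, so at fixed accuracy it answers only $O(\varepsilon)$ of them. This paper determines how far that limit can be raised under their privacy definition, in the worst case over policies with $m$ Boolean rules, for queries that are certain given the granted views.

For databases with arbitrary correlations, any fixed error below $1/2$, and $k\ge m^2$ adaptive queries, the necessary and sufficient budget is $(1+o(1))\,m\ln\min\{\ln k,\,m\}$ as $m\to\infty$. The number of answerable queries is thus doubly exponential in $\varepsilon/m$, until it becomes unlimited at $\varepsilon\approx m\ln m$. We also determine the dependence on the error. For tuple-independent databases no such improvement exists: three rules already force a budget linear in $k$. The results are information-theoretic, and our algorithms are not computationally efficient.

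## 1. INTRODUCTION

An access control policy grants a user some views of a database. Over deterministic data, she may then ask any number of queries, and the system answers each one that the views determine. Rastogi, Suciu and Welbourne [1] extended this model to probabilistic data, where the system is unsure whether the user is entitled to a view. Their main algorithm perturbs each answer, and must fix the number of queries in advance. They regard this limit as the cost of allowing arbitrary correlations, and propose to avoid it by assuming independent tuples.

We show that under their privacy definition the two cases are the other way round. With arbitrary correlations the limit can be removed, at a price that we determine up to a factor $1+o(1)$. With independent tuples it cannot. The reason is that independence makes many more queries certain, and so obliges the system to reveal more.

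## 2. THE SETTING

The model in this section is that of [1]. All logarithms written $\ln$ are natural, and $[n]=\{1,\dots,n\}$.

### 2.1 Data

A *world* is a subset of a finite set of tuples. A *probabilistic database* $P$ is a distribution over worlds. The class of all such databases is $\mathcal{ALL}$, and the class of those with independent tuples is $\mathcal{IND}$. A *query* $\psi$ is a positive Boolean formula over the tuples, and its value $\psi(P)$ is its probability.

### 2.2 Privacy Policy

A *policy* consists of $m$ Boolean rules IF $c_i$ GRANT $\phi_i$, where the *context* $c_i$ and the *view* $\phi_i$ are queries. The values of the contexts are public. Rule $i$ has privacy requirement $\rho_i=1-c_i(P)$. Except in Sec. 6.2, all $\rho_i$ equal one number $\rho>0$, and we call $\varepsilon=\ln(1/\rho)$ the *budget*.

### 2.3 Certain Answers

A query $\psi$ is *certain* at $P$ over a class $\mathcal C$ if $\psi(P')=\psi(P)$ for every $P'\in\mathcal C$ with the same view values as $P$. Which queries are certain depends on the secret view values.

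**Example 2.1** Let $t_1,t_2,t_3$ say that Bob, Carol and Dan are in the hall. Alice is granted five views: the three tuples, "at least two are there", and "all three are there". Suppose their values are $0.3,\,0.5,\,0.8,\,0.5,\,0.3$. Then $t_1$ implies $t_2$, and $t_2$ implies $t_3$, with probability one. This fixes the joint distribution, so every query is certain over $\mathcal{ALL}$. If the tuples are instead independent fair coins, even $t_2\vee t_3$ is not certain over $\mathcal{ALL}$.

### 2.4 Problem Statement

We ask for the least budget that suffices to answer $k$ queries under any policy with $m$ rules. The contributions are as follows.

- We give an algorithm for $\mathcal{ALL}$ whose budget grows with $\ln\ln k$ and eventually stops growing (Sec. 3).
- We construct policies on which its budget is optimal, including the leading constant, for $k\ge m^2$ and $m\to\infty$ (Sec. 4).
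- We show that over $\mathcal{IND}$ three rules force a budget linear in $k$ (Sec. 5).
- We give an input perturbation method for $\mathcal{ALL}$, and extend the algorithm to unequal contexts with a loss in the constants (Sec. 6).

## 3. THE APPROACH

### 3.1 Two Naive Approaches

**Splitting the budget** Algorithm 2 of [1] spends $\varepsilon/k$ on each query. Its worst-case expected error on a certain query is $\rho^{1/2k}/(1+\rho^{1/2k})$, so it needs $\varepsilon=\Omega(k)$.

**General-purpose query release** There are at most $2^m$ truth assignments to the views. One can treat them as a data universe and apply small-database sampling [2] or multiplicative weights [3]. For error $h$ this gives a budget $O(m\ln k/h^2)$. Such methods work for every distribution on the universe. They ignore the fact that the system may replace $P$ by any database with the same view values. We use that freedom to turn $\ln k/h^2$ into its logarithm.

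### 3.2 Definition of Privacy and Utility

Algorithms are online: each response is given before the next query arrives. Any estimator applied to the responses counts as part of the algorithm. For $P,P'$ that agree on all contexts, let $\Delta(P,P')=\min\{\rho_i:\phi_i(P)\neq\phi_i(P')\}$, where the minimum of the empty set is $1$.

DEFINITION 3.1 (U-SOUNDNESS [1]). *An algorithm $A$ is u-sound over $\mathcal C$ if for all $P,P'\in\mathcal C$ that agree on the contexts, all query sequences $\vec\psi$ and all events $E$,*
$$\Pr[A(P,\vec\psi)\in E]\ \ge\ \Delta(P,P')\,\Pr[A(P',\vec\psi)\in E].$$

This is Definition 5.7 of [1], stated for events so that responses may be discrete.

DEFINITION 3.2 (ACCURACY). *$A$ is $(k,h)$-accurate at $P$ if, for every user who chooses $k$ queries adaptively, with probability at least $2/3$ all certain queries among them are answered with error at most $h$.*

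Let $\varepsilon_{\mathcal C}(m,k,h)$ be the infimum of the budgets $\varepsilon$ with the following property. Every policy with at most $m$ rules has a u-sound algorithm that is $(k,h)$-accurate at all $P\in\mathcal C$ with $\rho_1=\rho_2=\dots=e^{-\varepsilon}$. Our main result is this.

THEOREM 3.3. *Fix $h_0<1/2$. Put*
$$\ell=\min\{\ln k,\ m\},\qquad s^*=\min\left\{\frac{\ell}{h^2},\ \frac{\sqrt{m\ell}}{h}\right\}.$$
*As $m\to\infty$, uniformly over all $k\ge m^2$ and $0<h\le h_0$,*
$$\varepsilon_{\mathcal{ALL}}(m,k,h)=(1+o(1))\,m\ln s^*.$$
*The lower bound holds even if the algorithm knows all $k$ queries in advance.*

Since $\ell\le s^*\le \ell/h^2$, for fixed $h$ the budget is $(1+o(1))\,m\ln\ell$. We prove the upper bound in the rest of this section and the lower bound in Sec. 4.

### 3.3 Canonical Databases

The *pattern* of a world is the vector of truth values of the views. Let $V\subseteq\{0,1\}^m$ be the set of patterns, and fix one world for each pattern. A distribution on $V$ is then a probabilistic database, and its vector of view values is its mean.

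Order $V$ arbitrarily. A distribution on $V$ is *canonical* if it is lexicographically least among the distributions with the same mean. Those distributions form a compact polytope, so every $P$ has exactly one canonical distribution $\mu_P$ with the same view values. If $\psi$ is certain at $P$ over $\mathcal{ALL}$, then $\psi(\mu_P)=\psi(P)$.

Call a multiset of patterns canonical if it is empty or its empirical distribution is canonical.

LEMMA 3.4. *Let $\mu$ be canonical.*

1. *Every distribution supported within the support of $\mu$ is canonical.*
2. *The support of $\mu$ has at most $m+1$ points.*
3. *There are at most $(s+1)^m$ canonical multisets of size $s$, and at most $(s+1)^{m+1}$ of size at most $s$.*

**Proof** (1) Suppose $\nu$ is supported within the support of $\mu$, and $\nu'$ is lexicographically smaller than $\nu$ with the same mean. For small $t>0$, $\mu+t(\nu'-\nu)$ is a distribution with the mean of $\mu$ that is smaller than $\mu$. This is a contradiction.

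(2) A larger support is affinely dependent, so it carries two distributions with the same mean. By (1) both would be canonical.

(3) A canonical multiset of size $s$ is determined by its sum, which lies in $\{0,\dots,s\}^m$. $\square$

Thus $s$ samples from a canonical distribution can be described by about $m\log_2 s$ bits, rather than $ms$. We turn this into a small cover for the divergence $\mathrm{KL}(\mu\|q)=\sum_u\mu(u)\ln(\mu(u)/q(u))$.

LEMMA 3.5. *Let $s\ge1$ be an integer, and let either*
$$\text{(a)}\ \ R=\frac{m\ln(s+1)}{s},\qquad\text{or}\qquad\text{(b)}\ \ R=\frac{8(m+1)^2}{s^2}\ \text{ with } s\ge2(m+1).$$
*There is a set $\mathcal Q$ of at most $(s+1)^{m+1}$ distributions on $V$ such that every canonical $\mu$ has $\mathrm{KL}(\mu\|q)\le R$ for some $q\in\mathcal Q$.*

**Proof** In each case we find a $q$ that is determined by a canonical multiset of size at most $s$. The count then follows from Lemma 3.4(3).

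(a) Let $Q$ be the average of $\nu^{\otimes s}$ over the empirical distributions $\nu$ of canonical multisets of size $s$. Take any sequence $\vec u$ of $s$ points in the support of $\mu$. Its empirical distribution $\nu$ is canonical, and $\nu^{\otimes s}(\vec u)\ge\mu^{\otimes s}(\vec u)$ because $\nu$ maximizes the likelihood. Hence $Q(\vec u)\ge(s+1)^{-m}\mu^{\otimes s}(\vec u)$. By the chain rule,
$$\sum_{t=0}^{s-1}\mathbf E\ \mathrm{KL}\big(\mu\,\|\,Q(\cdot\mid u_1,\dots,u_t)\big)=\mathrm{KL}(\mu^{\otimes s}\|Q)\le m\ln(s+1),$$
where the $u_i$ are drawn independently from $\mu$. So for some prefix, the conditional law $q$ of the next point has $\mathrm{KL}(\mu\|q)\le R$. Since $Q$ is exchangeable, $q$ depends only on the multiset of the prefix, which is canonical.

(b) Put $\lambda=s/(2\sqrt{m+1})$ and $a(u)=\lceil\lambda\sqrt{\mu(u)}\rceil$. The multiset with multiplicities $a$ is canonical. By Lemma 3.4(2) and Cauchy–Schwarz, its size is at most $\lambda\sqrt{m+1}+m+1\le s$.

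Let $\tilde q=a^2/\lambda^2$, and let $q$ be $\tilde q$ normalized. On the support of $\mu$ put $z=\sqrt{\tilde q/\mu}\ge1$. Using $\ln\sum\tilde q\le\sum\tilde q-1$ and then $\ln z\ge(z-1)-(z-1)^2/2$,
$$\mathrm{KL}(\mu\|q)\le\sum\mu\,(z^2-1-2\ln z)\le2\sum\big(\sqrt{\tilde q}-\sqrt\mu\big)^2\le\frac{2(m+1)}{\lambda^2}=R.\qquad\square$$

### 3.4 An Optimal Algorithm

The algorithm runs multiplicative weights [3] from a point of $\mathcal Q$. Given a query $\psi$ and a sign $\sigma$, an *update* multiplies $q(u)$ by $e^{4h\sigma\psi(u)}$ and normalizes. Here $\psi(u)\in\{0,1\}$ is the value of $\psi$ in the world fixed for $u$.

Put $T=\lfloor R/(2h^2)\rfloor$. A *script* consists of a starting point $q\in\mathcal Q$ and a list of $T$ entries, each either blank or a pair $(j,\sigma)\in[k]\times\{\pm1\}$. To follow a script on the $j$-th query $\psi_j$, perform the updates listed with index $j$ and return $\psi_j(q)$. This requires no access to the data. The number of scripts is
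$$N=|\mathcal Q|\,(2k+1)^T\le(s+1)^{m+1}(2k+1)^T.$$

---

**Algorithm 1** (requires $\rho N\le1$)

**Inputs:** the view values of $P$; queries $\psi_1,\dots,\psi_k$, one at a time

1. With probability $\rho N$, follow a uniformly random script on all queries and stop.
2. Otherwise let $q$ be the first member of $\mathcal Q$ with $\mathrm{KL}(\mu_P\|q)\le R$.
3. On query $\psi_j$: while $|\psi_j(\mu_P)-\psi_j(q)|>h$, update $q$ with the sign of this difference. Then return $\psi_j(q)$.

---

The algorithm never tests whether a query is certain.

LEMMA 3.6. *For any $h>0$, Algorithm 1 is u-sound. Unless it takes the branch in step 1, it answers every query that is certain over $\mathcal{ALL}$ with error at most $h$.*

**Proof** Write $\mu=\mu_P$. By Hoeffding's lemma, an update in step 3 lowers $\mathrm{KL}(\mu\|q)$ by
$$4h\sigma\psi(\mu)-\ln\mathbf E_q\,e^{4h\sigma\psi}\ \ge\ 4h\sigma\big(\psi(\mu)-\psi(q)\big)-2h^2\ >\ 2h^2 .$$
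So there are at most $T$ updates in all. Step 3 therefore terminates, which gives the accuracy, and its responses are those of some script.

Fix the query sequence. A response sequence produced by no script has probability $0$ on every database. One produced by some script has probability between $\rho N/N=\rho$ and $1$ on every database. Databases with equal view values are treated identically. These three facts give Definition 3.1. $\square$

**Proof of the upper bound in Theorem 3.3** By Lemma 3.6 the budget $\ln(3N)$ suffices. Note that $s^*\ge\ell\ge 2\ln m\to\infty$. We choose $s$ as follows.

*Case 1: $\ln k\ge m$.* Here $s^*=m/h$. Use Lemma 3.5(b) with $s=\lceil3(m+1)/h\rceil$. Then $R<2h^2$, so $T=0$ and $N$ does not depend on $k$.

*Case 2: $\ln k<m\le\ell/h^2$.* Here $s^*=\sqrt{m\ell}/h\ge m$. Use (b) with $s=\lceil4s^*\rceil$. Then $T\le(m+1)^2/(4m\ell)\le m/\ell$.

*Case 3: $\ell/h^2<m$.* Here $\ell=\ln k$ and $s^*=\ell/h^2$. Use (a) with $s=\lceil s^*\ln s^*\rceil$. For large $m$, $T\le m\ln(s+1)/(2\ell\ln s^*)\le m/\ell$.

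In every case $T\ln(2k+1)\le2m$ and $\ln(s+1)=(1+o(1))\ln s^*$. Hence $\ln(3N)\le(1+o(1))\,m\ln s^*$. $\square$

## 4. THE LOWER BOUND

We need many databases that are told apart by certain queries. Throughout Secs. 4 and 5, every rule has as its context one extra tuple, which is independent of the others and has probability $1-\rho$. The following packing argument is standard [4].

LEMMA 4.1. *Suppose $k$ queries are certain at each of $M$ databases, and any two of these databases differ by more than $2h$ on one of the queries. A u-sound algorithm that is $(k,h)$-accurate at all of them needs $\varepsilon\ge\ln M-\ln(3/2)$.*

**Proof** The sets of accurate response sequences for the $M$ databases are disjoint. On the first database, each of these sets has probability at least $2\rho/3$. So $2\rho M/3\le1$. $\square$

### 4.1 The Policy

Fix integers $n,B$ and permutations $\pi_1,\dots,\pi_n$ of $[B]$. Worlds will encode pairs $(b,S)$ with $b\in[B]$ and $S\subseteq[n]$.

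Write each pair as a bit string, and give each bit two tuples $t,\bar t$. Grant the views $\bigwedge(t\vee\bar t)$ and $\bigvee t\bar t$. When their values are $1$ and $0$, every possible world contains exactly one tuple for each bit. On such worlds, every Boolean function of the string is a positive formula. The remaining views are:

- "$b=\beta$" for each $\beta\in[B]$;
- "$i\in S$" for each $i\in[n]$;
- the binary digits of $H=\sum_{i\in S}\pi_i(b)$ and of $|S|^2$.

There are $n+B+O(\log (2nB))$ views. We use only databases that are distributions on pairs. Any database with the same view values is also a distribution on pairs, since the values of the views "$b=\beta$" sum to one. By linearity, the digit views determine $\mathbf E H$ and $\mathbf E|S|^2$.

Call a distribution on pairs *rigid* if no other one has the same view values. At a rigid distribution, every query about $(b,S)$ is certain over $\mathcal{ALL}$. If $\mu$ is rigid, then so is every $\nu$ supported within its support. Otherwise some $\nu'\ne\nu$ has the view values of $\nu$, and $\mu+t(\nu'-\nu)$ for small $t>0$ contradicts the rigidity of $\mu$.

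For $x\in[0,B]^n$ put
$$p_{ib}=\min\{1,\ \max\{0,\ x_i-\pi_i(b)+1\}\},\qquad\text{so that}\quad\sum_bp_{ib}=x_i .$$
Define $\mu_x$ by drawing $b\in[B]$ and $\theta\in(0,1)$ uniformly and independently, and setting $S=\{i:p_{ib}\ge\theta\}$.

LEMMA 4.2. *Every $\mu_x$ is rigid.*

**Proof** Let $\nu$ have the view values of $\mu_x$. Under $\nu$ the value $b$ is uniform. The numbers $p'_{ib}=\nu(i\in S\mid b)$ satisfy $\sum_bp'_{ib}=x_i$, and
$$\mathbf E_\nu H=\frac1B\sum_i\sum_b\pi_i(b)\,p'_{ib}.$$
For each $i$ the costs $\pi_i(b)$ are distinct. So the inner sum is uniquely minimized by filling the cheapest positions first, that is, by $p'_{ib}=p_{ib}$. Since $\mathbf E_\nu H=\mathbf E_{\mu_x}H$, we get $p'=p$. Next,
$$\mathbf E_\nu|S|^2=\frac1B\sum_b\sum_{i,i'}\nu(i,i'\in S\mid b)\le\frac1B\sum_b\sum_{i,i'}\min\{p_{ib},p_{i'b}\}=\mathbf E_{\mu_x}|S|^2 .$$
Equality must hold in every term. So, given $b$, the event $i\in S$ implies $i'\in S$ whenever $p_{ib}\le p_{i'b}$. The joint law of nested events is determined by their probabilities. Hence $\nu=\mu_x$. $\square$

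### 4.2 Many Rigid Databases

Distances in the rest of this section are total variation distances. Random permutations make the distributions $\mu_x$ nearly disjoint at almost no cost in their number.

LEMMA 4.3. *Let $1\le d\le B$ be an integer and $M_0=2^{-B-1}(d/2)^n$. The permutations can be chosen so that the following hold.*

*(a) There are at least $M_0$ rigid distributions, each supported on $B$ pairs, at pairwise distance at least $(B-d+1)/B$.*

*(b) If $d\le B/2$ and $0<\tau\le1/3$, there are at least $M_0(40\tau)^{-n}$ rigid distributions, each supported on at most $n+B$ pairs, at pairwise distance at least $\tau$.*

**Proof** (a) Draw independent uniform numbers $a_{ib}\in[0,1]$, and let $\pi_i(b)$ be the rank of $a_{ib}$ among $a_{i1},\dots,a_{iB}$. For a point $\xi\in[0,1]^n$ put $y_i=|\{b:a_{ib}<\xi_i\}|$. Then $\mu_y$ is uniform on the $B$ pairs $(b,\{i:a_{ib}<\xi_i\})$.

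Take independent uniform points $\xi,\xi'$, and fix $d$ values of $b$. The two points give the same pair at all these values exactly when, for each $i$, none of the $d$ numbers $a_{ib}$ lies between $\xi_i$ and $\xi_i'$. Two given members of a randomly ordered list of length $d+2$ are adjacent with probability $2/(d+2)$. So the probability that the two distributions share at least $d$ pairs is at most $p=2^B(2/d)^n$.

Draw $M'=\lceil1/p\rceil$ points. The expected number of such collisions is at most $M'(M'-1)p/2\le M'/2$. Fix an outcome with at most $M'/2$ collisions, and delete one point from each. At least $1/(2p)=M_0$ distributions remain, and any two share at most $d-1$ pairs.

(b) For each remaining $y$, choose $x\in(0,B)^n$ with $0<|x_i-y_i|<1/4$ and with distinct fractional parts. Each $i$ has exactly one $b$ with $0<p_{ib}<1$, so $\mu_x$ is supported on exactly $n+B$ pairs. Taking $\theta\in(1/4,3/4)$ shows that these include the support of $\mu_y$.

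Pick $n+1$ of these pairs, and take a maximal set of distributions $\nu$ on them at pairwise distance at least $10\tau$. In the first $n$ coordinates the simplex has volume $1/n!$. By maximality it is covered by $\ell_1$-balls of radius $20\tau$ about the chosen points, each of volume $(40\tau)^n/n!$. So the set has at least $(40\tau)^{-n}$ members.

The mixtures $0.9\mu_y+0.1\nu$ are supported within the support of $\mu_x$, so they are rigid. Two mixtures with the same $y$ are at distance at least $\tau$. Two with different $y$ are at distance at least $0.9\cdot\frac12-0.1>\tau$. $\square$

### 4.3 The Queries

LEMMA 4.4. *Consider $M\ge2$ distributions on a finite set, each supported on at most $D$ points, at pairwise distance at least $\tau>0$. Let $J\ge1$ be an integer and $k\ge2\cdot11^J\ln M$. There are $k$ Boolean functions such that, for any two of the distributions, the expectations of one of the functions differ*

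- *by at least $\tau$, if $D\le J$;*
- *by more than $\frac\tau4\sqrt{J/D}$, if $D>J$.*

**Proof** It suffices to show that a uniformly random function $f$ works for a fixed pair $\mu,\nu$ with probability at least $11^{-J}$. Then $k$ independent functions all fail for that pair with probability at most $M^{-2}$, and a union bound applies.

Put $\delta=\mu-\nu$, which is supported on at most $2D$ points. If $D\le J$, then with probability at least $4^{-D}\ge11^{-J}$ the function $f$ agrees on those points with the indicator of $\delta>0$. It then attains the distance.

If $D>J$, split the points into $J$ groups $G$, each of size at most $\lceil2D/J\rceil\le3D/J$. Put $Z_G=\sum_{u\in G}(2f(u)-1)\delta(u)$. This variable is symmetric, with $\mathbf EZ_G^2=\|\delta_G\|_2^2$ and $\mathbf EZ_G^4\le3\|\delta_G\|_2^4$. The Paley–Zygmund inequality gives $\Pr[Z_G\ge\|\delta_G\|_2/2]\ge3/32>1/11$.

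The groups are independent, so all $J$ events hold with probability at least $11^{-J}$. In that case, since $\sum\delta=0$ and $\|\delta\|_1\ge2\tau$,
$$\mathbf E_\mu f-\mathbf E_\nu f=\frac12\sum_GZ_G\ge\frac14\sum_G\|\delta_G\|_2\ge\frac{\|\delta\|_1}{4}\sqrt{\frac J{3D}}>\frac\tau4\sqrt{\frac JD}.\qquad\square$$

**Proof of the lower bound in Theorem 3.3** Note that $s^*\le m/h$. Suppose first that $\ln(1/h)\ge\ln^2m$. Let the views, and also the queries, be $m$ distinct tuples. Give each tuple one of $\lceil1/(2h)\rceil$ probabilities spaced more than $2h$ apart. Lemma 4.1 gives $\varepsilon\ge m\ln(1/(2h))-1\ge(1-o(1))\,m\ln s^*$.

Now assume $\ln(1/h)<\ln^2m$, and put
$$n=m-\lceil2m/\ln m\rceil,\qquad B_0=\lfloor m/\ln m\rfloor,\qquad J=\lfloor\ell/10\rfloor .$$
For large $m$ and $B\le B_0$, the policy of Sec. 4.1 has at most $m$ rules. Also
$$k\ge\max\{m^2,e^\ell\}\ge m^{3/2}e^{\ell/4}\ge m^{3/2}\,11^J.$$
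So Lemma 4.4 applies whenever $\ln M\le m^{3/2}/2$. We may cut any larger family down to this size, because $m\ln s^*=O(m\ln^2m)$.

By Lemma 4.1, it remains to find a rigid family with $\ln M\ge(1-o(1))\,m\ln s^*$ for which Lemma 4.4 gives a gap above $2h$. We use $\ln M_0\ge n\ln d-2m$. Implied constants depend only on $h_0$.

*Case 1: $h\ge1/100$.* Use Lemma 4.3(a) with $B=\min\{B_0,J\}$ and $d=\lfloor(1-2h_0)B\rfloor$. Since $B\le J$, the gap is at least $(B-d+1)/B>2h_0$. As $\ell\le m$, we have $d=\Omega(\ell/\ln\ell)$, while $s^*\le10^4\ell$. So $\ln d\ge(1-o(1))\ln s^*$.

*Case 2: $h<1/100$ and $\Lambda=\ell/h^2\le10^4m$.* Use Lemma 4.3(a) with $B=\min\{B_0,\lfloor J/(16h)^2\rfloor\}$ and $d=\lfloor B/2\rfloor$. Distances exceed $1/2$. If $B\le J$, the gap is at least $1/2$. Otherwise it exceeds $\frac18\sqrt{J/B}\ge2h$. Here $d=\Omega(\Lambda/\ln\Lambda)$ and $s^*\le\Lambda$, so again $\ln d\ge(1-o(1))\ln s^*$.

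*Case 3: $\ell/h^2>10^4m$.* Here $s^*=\sqrt{m\ell}/h\ge m$. Use Lemma 4.3(b) with $B=B_0$, $d=\lfloor B/2\rfloor$ and $\tau=8h\sqrt{m/J}$. For large $m$ we have $J\ge\ell/11$, so $\tau\le8\sqrt{11}/100<1/3$. Lemma 4.4 with $D=m$ gives a gap above $2h$. Finally $d/\tau=\Omega(s^*/\ln m)$, so
$$\ln M\ge n\ln\frac{d}{40\tau}-2m\ge(1-o(1))\,m\ln s^*.\qquad\square$$

## 5. TUPLE-INDEPENDENT DATABASES

Canonical databases are in general correlated, so Sec. 3 does not apply to queries that are certain only over $\mathcal{IND}$. For those queries, three views can determine arbitrarily many secret bits.

THEOREM 5.1. *(a) For all $m\ge3$, $k\ge1$ and $0<h<1/2$,*
$$\big|\,\varepsilon_{\mathcal{IND}}(m,k,h)-k\ln\lceil1/(2h)\rceil\,\big|\le\ln3 .$$
*(b) For all $k\ge1$ and $0<\rho\le1$ there are a policy with three rules and $k$ queries with the following property. Every algorithm that is u-sound over $\mathcal{IND}$ has, at some database where all $k$ queries are certain, expected error at least $\rho^{1/k}/(3e)$ on one of them.*

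By (b), the error of Algorithm 2 of [1] is optimal over $\mathcal{IND}$, up to a constant factor and a factor $2$ in the exponent.

**Proof** Let $n=kw$, where $w$ is large, and take tuples $a_i,\bar a_i,z_i$ for $i\in[n]$. Define the carry formulas $\gamma_1=a_1z_1$ and $\gamma_i=a_iz_i\vee(a_i\vee z_i)\gamma_{i-1}$. The views are
$$\phi_1=\bigwedge_iz_i(a_i\vee\bar a_i),\qquad\phi_2=\bigvee_i(z_i\vee a_i\bar a_i),\qquad\phi_3=\gamma_n .$$
For $\alpha\in\{0,1\}^n$, let $P_\alpha$ give $a_i,\bar a_i,z_i$ the probabilities $\alpha_i,\ 1-\alpha_i,\ 1/2$. Every $P\in\mathcal{IND}$ satisfies
$$\phi_1(P)\,(1-\phi_2(P))=\prod_i\Pr[z_i]\,(1-\Pr[z_i])\,\Pr[a_i\vee\bar a_i]\,(1-\Pr[a_i\bar a_i])\le4^{-n}.$$
Equality holds exactly when these tuples have the probabilities of some $P_\alpha$.

At $P_\alpha$ we have $\Pr[\gamma_i]=(\alpha_i+\Pr[\gamma_{i-1}])/2$, with $\Pr[\gamma_0]$ read as $0$. So $\phi_3(P_\alpha)=\sum_i\alpha_i2^{i-n-1}$, which determines $\alpha$. Every query on these tuples is therefore certain at $P_\alpha$ over $\mathcal{IND}$.

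Let $\psi_j$ be the carry formula built on the $j$-th block of $w$ indices. As $\alpha$ varies, the vector $x=(\psi_j(P_\alpha))_j$ ranges over $\Gamma^k$, where $\Gamma=\{0,2^{-w},\dots,1-2^{-w}\}$.

(a) Put $g=\lceil1/(2h)\rceil$. Since $2h(g-1)<1$, for large $w$ the grid $\Gamma$ has $g$ points spaced more than $2h$ apart. Lemma 4.1 with $M=g^k$ gives the lower bound.

For the upper bound, take any policy, and fix one database in $\mathcal{IND}$ for each attainable vector of view values. Split $[0,1]$ into $g$ equal intervals. With probability $2/3$, evaluate all queries on the fixed database and round to the nearest midpoint. Otherwise return independent uniformly random midpoints. Every sequence of midpoints has probability at least $g^{-k}/3$, so the budget $\ln(3g^k)$ suffices.

(b) Put $\lambda=3e\rho^{-1/k}$ and take $2^w\ge\lambda$. For any real $r$, the function $t\mapsto e^{-\lambda|t-r|}$ is unimodal, with maximum $1$ and integral $2/\lambda$. Its average over $\Gamma$ is therefore at most $2^{-w}+2/\lambda\le3/\lambda$.

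Draw $\alpha$ uniformly, and let $\vec r$ be the responses. By u-soundness, the joint law of $(x,\vec r)$ is at most $1/\rho$ times a law in which $\vec r$ comes from one fixed $P_\alpha$, independently of $x$. Hence
$$\mathbf E\,e^{-\lambda\|\vec r-x\|_1}\le\rho^{-1}(3/\lambda)^k=e^{-k}.$$
Jensen's inequality gives $\mathbf E\|\vec r-x\|_1\ge k/\lambda$. So some query at some $P_\alpha$ has expected error at least $1/\lambda$. $\square$

## 6. EXTENSIONS

### 6.1 Input Perturbation

Utility in [1] is the expected error of each query. For this measure, one published database serves every fixed query.

PROPOSITION 6.1. *Over $\mathcal{ALL}$, every policy with $m$ rules and a common $\rho>0$ has a u-sound algorithm that publishes one probabilistic database $\tilde P$ such that, for each fixed query $\psi$ that is certain at $P$,*
$$\mathbf E\,|\psi(\tilde P)-\psi(P)|\le2\rho^{1/(2m+1)}.$$

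**Proof** Put $\gamma=\rho^{1/(2m+1)}$. If $\gamma\ge1/2$, publish a fixed database. Otherwise let $s=\lfloor\gamma^{-2}\rfloor-1\ge\gamma^{-2}/2$, and let $N\le\gamma^{-2m}$ be the number of canonical multisets of size $s$.

With probability $\rho N\le\gamma$, choose one of these multisets uniformly. Otherwise draw $s$ independent samples from $\mu_P$, which form a canonical multiset by Lemma 3.4. Publish the empirical distribution.

Every possible output has probability at least $\rho$, and the output law depends only on the view values. So the algorithm is u-sound. Its expected error is at most $\gamma+1/(2\sqrt s)\le2\gamma$. $\square$

Over $\mathcal{IND}$ there is no such guarantee. Taking $k$ large in Theorem 5.1(b) gives, for every $\rho>0$, a policy with three rules on which any u-sound publication has expected error at least $1/9$ for some certain query at some database. This also bounds what the input perturbation method announced in [1, Sec. 6.1] can achieve under Definition 3.1. We make no claim about that method under weaker, per-tuple notions of privacy.

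### 6.2 Unequal Contexts

Now let the $\rho_i$ be arbitrary. Following [1], $\rho(\psi)$ is the least value of $\max_{i\in S}\rho_i$ over the sets $S$ of rules whose views make $\psi$ certain. We take it to be $0$ if the empty set suffices, and $1$ if no set does. Algorithm 2 of [1] has expected error of order $\rho(\psi)^{1/2k}$.

THEOREM 6.2. *Over $\mathcal{ALL}$, for every policy with $m$ rules and every $k$, there is a u-sound algorithm that with probability at least $1-e^{-m}$ answers each of $k$ adaptive queries $\psi$ with error at most*
$$4\sqrt{\ln(2k+1)}\ \rho(\psi)^{1/(40m)}.$$

**Proof** Put $\varepsilon_i=\ln(1/\rho_i)$ and $\eta_j=5m2^j$. For each $j\ge0$ such that $2\eta_j$ is at most some finite $\varepsilon_i$, run an independent copy of Algorithm 1. Copy $j$ uses the views $S_j=\{i:\varepsilon_i\ge2\eta_j\}$, the budget $\eta_j$, and Lemma 3.5(a), with
$$s_j=\lfloor e^{2^j}\rfloor-1\ge e^{2^j}/3,\qquad h_j=\sqrt{\ln(2k+1)/s_j}.$$
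Its number of scripts satisfies $\ln N\le(m+1)2^j+m2^j/2\le\eta_j/2$. So the probability that any copy takes step 1 is at most $\sum_je^{-\eta_j/2}\le e^{-m}$.

If $\rho(\psi)=0$, return the exact answer. Otherwise let $r_j$ be the response of copy $j$. Start from $[0,1]$ and intersect with $[r_j-h_j,r_j+h_j]$ for $j=0,1,\dots$, stopping before the intersection would become empty. Return the midpoint.

*Privacy.* Let $P,P'$ agree on the contexts, with $\Delta=\Delta(P,P')>0$. They agree on all views with $\rho_i=0$, and these views decide both whether $\rho(\psi)=0$ and the exact answer in that case. Copies with $2\eta_j>\ln(1/\Delta)$ receive equal view values. The budgets of the other copies form a geometric series with sum at most $\ln(1/\Delta)$. Independence of the copies gives Definition 3.1.

*Accuracy.* Suppose that no copy takes step 1, and that $\varepsilon=\ln(1/\rho(\psi))$ is finite. If $\varepsilon<10m$, the claimed bound exceeds $1$. Otherwise let $j$ be largest with $2\eta_j\le\varepsilon$, so that $\eta_j>\varepsilon/4$. The query is certain given each of $S_0,\dots,S_j$, so the first $j+1$ intervals contain $\psi(P)$. The response therefore lies in interval $j$, and its error is at most
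$$2h_j\le2\sqrt{3\ln(2k+1)}\ e^{-\eta_j/(10m)}\le4\sqrt{\ln(2k+1)}\ e^{-\varepsilon/(40m)}.\qquad\square$$

## 7. RELATED WORK

The model, the privacy definition and the probabilistic notion of certain answers are due to Rastogi, Suciu and Welbourne [1]. Their optimality theorem concerns one probability, and they give no lower bound on the number of queries. For equal contexts, u-soundness is the amplification condition of [5], also called local differential privacy, applied to the vector of view values.

Private release of many queries has been studied since [2, 3, 6]; see [7] for a common framework and [8] for a recent rate under pure differential privacy. The general bounds in that work are polynomial in $\ln k$ and in the logarithm of the universe size, and adjacent databases there differ in one row. Carried over to the present model, the methods of [2, 3] give the budget $O(m\ln k/h^2)$ of Sec. 3.1. We know of no earlier bound for certain queries that is doubly logarithmic in $k$. Adaptive queries can cost much more than offline ones in differential privacy [9]. In the range of Theorem 3.3, their worst-case costs agree to first order.

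Several of our tools are borrowed:

- The update rule and its potential come from [3]. Describing a transcript by its update rounds follows [6, 10], and mixing in a uniform output is randomized response.
- Canonical distributions are barycentric coordinates in a lexicographic triangulation, and Sec. 4.1 uses the lifting that defines regular subdivisions [11]. Counting multisets of vectors by their sums appears in [12].
- The mixture and chain rule in Lemma 3.5(a) come from universal coding and density estimation [13, 14]. Lemma 3.5(b) is a divergence cover of a simplex, a subject studied in [15].
- The grouping in Lemma 4.4 is Montgomery-Smith's [16].

The new steps are the cover of all canonical databases of a policy, the rigid families that show it to be optimal, and the construction with three rules in Sec. 5.

## 8. CONCLUSION

The linear query limit of [1] is necessary for tuple-independent databases, already with three rules. With arbitrary correlations, fixed error and $k\ge m^2$ queries, the right worst-case budget is asymptotically $m\ln\min\{\ln k,m\}$.

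Here $m$ counts Boolean rules after grounding, and particular policies may need less. Our algorithms handle up to $2^m$ patterns, and we leave open which policies admit efficient versions. Theorem 3.3 does not cover $k<m^2$, and we have not optimized the constants for unequal contexts.
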